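\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\vb{\boldsymbol{b}}
\def\vc{\boldsymbol{c}}
\def\vg{\boldsymbol{g}}
\def\Banach{\mathcal{B}}
\def\Hilbert{\mathcal{H}}
\def\Class{\mathcal{C}}
\def\Ker{\mathcal{K}}
\def\Graph{\mathcal{G}}
\def\Space{\mathcal{X}}
\def\Leb{\mathrm{L}}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
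\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\begin{document}

\title{The Power of Multi-Point Kernels for Support Vector Machines in Reproducing Kernel Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how much margin a support vector machine can gain when its kernel depends on four points instead of two. We construct a four-point kernel on $\{0,1\}^D$, computable in polynomial time, whose reproducing kernel Banach space separates an explicit family of classification problems with a margin independent of $D$, while every reproducing kernel Hilbert space has margin at most $2^{-c\sqrt D}$ on the same family. The exponent $1/2$ is optimal: whenever a family has constant margin for some four-point kernel, it has margin at least $2^{-C\sqrt{D\log D}}$ for some two-point kernel. Moreover, no kernel of any fixed order achieves a gain exponential in $D$. The multi-point kernels obtained from Fourier transforms or Mercer expansions gain only a fixed power of the margin. Our kernel has no such expansion; it is built from Ramanujan graphs.
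\end{abstract}

\section{Introduction}

Kernel methods are useful because they solve learning problems in very large function spaces from finitely many kernel values. The classical theory takes place in reproducing kernel Hilbert spaces (RKHSs) \cite{SC}, and \cite{ZXZ} extends it to reproducing kernel Banach spaces (RKBSs). Fasshauer, Hickernell and Ye \cite{FHY} discovered that certain RKBSs $\Banach_\Phi^4$ retain the computational advantage. For training points $x_1,\ldots,x_N$, their support vector machine (SVM) solutions have the form
\begin{equation}\label{e:intro}
s(x)=\sum_{k_1,k_2,k_3=1}^Nc_{k_1}c_{k_2}c_{k_3}\Ker(x,x_{k_1},x_{k_2},x_{k_3})
\end{equation}
with a \emph{four-point kernel} $\Ker$, and there is a similar formula with a $p$-point kernel for every even $p$. They reported that these solutions were more accurate in experiments than the Hilbert space solutions, and attributed this to the larger number of data points in each basis function. The representation was later developed for Mercer expansions \cite{XY} and for tensor kernels \cite{SS,SSR}, and \cite{Ye} gives a general definition of positive definite multi-kernels. However, these works do not decide whether a multi-point kernel can do anything that a well-chosen two-point kernel cannot.

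To decide this we have to compare with all RKHSs at once. The standard quantity for such a comparison is the \emph{margin complexity} \cite{BES,LS,KMS}. Let $\Class$ be a family of binary labelings of a set with $n$ points. We choose one normalized kernel for the whole family and ask how large a norm is needed to separate each labeling with unit margin. We write $\mc_p(\Class)$ for the best value over all $p$-point kernels (see Definition~\ref{d:mc}). For $p=2$ and $p=4$, the usual generalization bounds require a number of samples proportional to $\mc_p(\Class)^2$.

For the spaces $\Banach_\Phi^p$, and for all other spaces with $\Leb_p$ feature maps, the gain is limited. Proposition~\ref{p:Lp} shows that a family of complexity $B$ in such a space satisfies $\mc_2(\Class)\leq(3B)^{p/2}$. In particular, a constant margin can always be matched by an RKHS.

Our main result is that general four-point kernels are much stronger, and that their strength can be determined almost exactly. In Section~\ref{s:construction} we write down a four-point kernel for every bipartite graph whose girth is at least a constant times the logarithm of its degree (see Theorem~\ref{t:construction}). In Section~\ref{s:Ramanujan} we apply this to Ramanujan graphs. Theorem~\ref{t:separation} gives explicit families with
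\begin{equation}\label{e:intro-lower}
\mc_4(\Class)\leq B_0\qquad\text{and}\qquad\mc_2(\Class)\geq\exp\left(c\sqrt{\log n}\right),
\end{equation}
where $B_0$ and $c>0$ are absolute constants and the four-point kernel can be evaluated in time polynomial in $\log n$. In the other direction, Theorem~\ref{t:four} establishes that \emph{every} family satisfies
\begin{equation}\label{e:intro-upper}
\mc_2(\Class)\leq\exp\left(C\sqrt{\log n\,\log\log n\,\log\left(2\mc_4(\Class)\right)}\right).
\end{equation}
Thus the largest Hilbert space complexity of a family with four-point complexity at most $B_0$ is
\[
\exp\left((\log n)^{1/2+o(1)}\right).
\]
This is superpolynomial, but subexponential, in the number of bits of an input. Theorem~\ref{t:general} shows that using more points does not lead to an exponential gain: for every even $p$ and every $\epsilon>0$,
\begin{equation}\label{e:intro-general}
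\mc_2(\Class)\leq Cn^{\epsilon}\mc_p(\Class)^C,\qquad C=C(p,\epsilon).
\end{equation}

The closest earlier work outside kernel methods is the recent construction by Cheng and Wang \cite{CW} of a superreflexive space which coarsely contains expanders. By an observation of Lafforgue \cite[Section~3]{Pisier}, their space is not uniformly curved, so the interpolation argument behind Proposition~\ref{p:Lp} fails for it. Their norms are obtained from maxima of Hilbertian seminorms and an abstract renorming, and they need a girth at least exponential in the degree. They do not come with a formula like \eqref{e:intro}. Like \cite{CW}, we use Hilbert norms on a tree which depend only mildly on the choice of a root, an idea going back to \cite{PS}. The new point of our construction is that the root can be eliminated by a convex polynomial of degree four. In a different direction, \cite{ALMW} studies margin classes which cannot be embedded into any learnable Banach space. We know of no earlier bounds of the form \eqref{e:intro-upper} or \eqref{e:intro-general}.

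\begin{remark}
A factor $\sqrt{\log\log n}$ remains between the exponents in \eqref{e:intro-lower} and \eqref{e:intro-upper}. The lower bound carries over to every $p$ divisible by $4$, but we do not determine the exact growth for $p>4$. Our lower bounds for RKHSs concern margins and hinge risks at a given norm (see Corollary~\ref{c:risk}). They are not lower bounds for the misclassification error of arbitrary rules built from two-point kernels.
\end{remark}

\section{Banach Spaces with Polynomial Norms}\label{s:Banach}

In this section we collect some facts about forms, i.e., homogeneous polynomials. Scalars are real unless stated otherwise. The letters $c$ and $C$ denote positive constants which may change from line to line.

Let $P$ be a form of even degree $p$ on a finite-dimensional space $\Space$, and let $T$ be the symmetric $p$-linear form with $P(\vc)=T(\vc,\ldots,\vc)$. For any norm on $\Space$, the polarization formula gives
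\begin{equation}\label{e:polar}
\abs{T(\vc_1,\ldots,\vc_p)}\leq\frac{p^p}{p!}\norm{\vc_1}\cdots\norm{\vc_p}\sup_{\norm{\vc}\leq1}\abs{P(\vc)}.
\end{equation}
The form $P$ is convex if and only if $T(\vb,\ldots,\vb,\vc,\vc)\geq0$ for all $\vb,\vc$. If it is convex and positive away from the origin, then $P^{1/p}$ is a smooth and strictly convex norm, which we call a \emph{polynomial norm}.

For any quartic form we write $P[\vb,\vc]:=T(\vb,\vb,\vc,\vc)$. If $\alpha$ and $\beta$ are quadratic forms, and the same letters denote their bilinear forms, then
\begin{equation}\label{e:product}
(\alpha\beta)[\vb,\vc]=\tfrac16\left(\alpha(\vb)\beta(\vc)+\alpha(\vc)\beta(\vb)+4\alpha(\vb,\vc)\beta(\vb,\vc)\right).
\end{equation}
If $\abs\alpha\leq\alpha'$ and $\abs\beta\leq\beta'$ for quadratic forms $\alpha',\beta'$, then $\alpha(\vb,\vc)^2\leq\alpha'(\vb)\alpha'(\vc)$, and similarly for $\beta$. Hence
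\begin{equation}\label{e:product-bound}
\abs{(\alpha\beta)[\vb,\vc]}\leq\tfrac12\left(\alpha'(\vb)\beta'(\vc)+\alpha'(\vc)\beta'(\vb)\right).
\end{equation}
The first part of the next lemma is a known Cauchy--Schwarz inequality for convex forms (see \cite{ElKhadir}).

\begin{lemma}\label{l:CS}
Suppose that $P=\norm{\cdot}^4$ is a quartic form.
\begin{enumerate}
\item[(i)] $0\leq P[\vb,\vc]\leq\norm{\vb}^2\norm{\vc}^2$ for all $\vb,\vc\in\Space$.
\item[(ii)] If $Y,Y'$ are independent copies of a finitely valued random vector and $\norm{\vb}\leq1$, then $\left(\EE P[\vb,Y]\right)^2\leq3\,\EE P[Y,Y']$.
\end{enumerate}
\end{lemma}
\begin{proof}
The lower bound in (i) is convexity. The upper bound follows by scaling from $0\leq P[\vb+\vc,\vb-\vc]=P(\vb)+P(\vc)-2P[\vb,\vc]$. For (ii), let $G$ be a centered Gaussian vector with $\EE\,G\otimes G=\EE\,Y\otimes Y$. Then $\EE P[\vb,Y]=\EE P[\vb,G]\leq\EE\norm G^2\leq(\EE P(G))^{1/2}$, and Wick's formula gives $\EE P(G)=3\,\EE P[Y,Y']$.
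\end{proof}

\section{Multi-Point Kernels and Reproducing Kernel Banach Spaces}\label{s:kernels}

Throughout, $\Omega$ is a set with $n$ points. We identify $\vc\in\RR^\Omega$ with the functional $\sum_xc_x\delta_x$, where $\delta_x$ is the evaluation at $x$.

\begin{definition}\label{d:kernel}
Let $p$ be even. A symmetric function $\Ker:\Omega^p\to\RR$ is called a \emph{$p$-point kernel} if
\[
P(\vc):=\sum_{x_1,\ldots,x_p\in\Omega}c_{x_1}\cdots c_{x_p}\Ker(x_1,\ldots,x_p)
\]
is convex and positive away from the origin. Its RKBS $\Banach_\Ker$ consists of the functions $f:\Omega\to\RR$ with the norm $\norm f:=\sup\left\{\sum_xc_xf(x):P(\vc)\leq1\right\}$.
\end{definition}

These are the strictly positive definite multi-kernels of \cite[Definition~3.1]{Ye}. For $p=2$ we recover the positive definite kernels and their RKHSs. The dual space $\Banach_\Ker'$ is $\RR^\Omega$ with the polynomial norm $P^{1/p}$, and $\norm{\delta_x}^p=\Ker(x,\ldots,x)$.

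\subsection{Optimal Recovery with Multi-Point Kernels}

\begin{theorem}[{Representer theorem \cite[Theorem~4.2]{FHY}}]\label{t:representer}
Let $\Banach$ be a uniformly convex and smooth RKBS whose point evaluations are linearly independent. Let $L\geq0$ be convex in its last argument, and let $R:[0,\infty)\to[0,\infty)$ be convex and strictly increasing. Then
\[
\min_{f\in\Banach}\sum_{k=1}^NL(x_k,y_k,f(x_k))+R\left(\norm f\right)
\]
has a unique solution $s$, and the normalized duality mapping sends $s$ into the span of $\delta_{x_1},\ldots,\delta_{x_N}$.
\end{theorem}

This theorem applies to $\Banach_\Ker$. The inverse of the duality mapping sends $\vb\neq0$ to the function $x\mapsto\norm{\vb}^{2-p}T(\vb,\ldots,\vb,\delta_x)$. After rescaling the coefficients we obtain
\begin{equation}\label{e:representer}
s(x)=\sum_{k_1,\ldots,k_{p-1}=1}^Nc_{k_1}\cdots c_{k_{p-1}}\Ker(x,x_{k_1},\ldots,x_{k_{p-1}}),\qquad
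\norm s^{p/(p-1)}=P\Big(\sum_{k=1}^Nc_k\delta_{x_k}\Big).
\end{equation}
So every $p$-point kernel gives an SVM which is trained from $N^p$ kernel values.

\subsection{Margin Complexity}

A \emph{labeling} is a nonzero function $h:\Omega\to\{-1,0,1\}$, where the value $0$ marks an unlabeled point.

\begin{definition}\label{d:mc}
Let $\Class$ be a nonempty family of labelings, and let $\Banach$ be an RKBS on a set containing $\Omega$. We put
\[
\mc(\Class,\Banach):=\max_{x\in\Omega}\norm{\delta_x}\cdot\max_{h\in\Class}\ \inf\left\{\norm f:\ h(x)f(x)\geq1\text{ whenever }h(x)\neq0\right\}.
\]
The \emph{$p$-point margin complexity} $\mc_p(\Class)$ is the infimum of $\mc(\Class,\Banach_\Ker)$ over all $p$-point kernels $\Ker$.
\end{definition}

Since $P^k$ defines the same norm as $P$, we have $1\leq\mc_{kp}\leq\mc_p\leq\mc_2\leq\sqrt n$. The last bound is given by the identity kernel. In terms of feature vectors,
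\begin{equation}\label{e:mc2}
\frac1{\mc_2(\Class)}=\max_{(a_x),(b_h)}\ \min_{h(x)\neq0}\ h(x)\,(a_x,b_h),
\end{equation}
where the $a_x$ and $b_h$ range over the unit ball of $\ell_2$.

\section{Simulating Multi-Point Kernels in Reproducing Kernel Hilbert Spaces}\label{s:upper}

We start from the usual dual description of margin complexity (compare \cite{LS}).

\begin{lemma}\label{l:dual}
For every family $\Class$ there are a probability distribution $\pi$ on $\{(x,h):h(x)\neq0\}$, with marginals $\pi_\Omega$ and $\pi_\Class$, and positive probability vectors $\mu$ on $\Omega$ and $\nu$ on $\Class$, such that $3\mu\geq\max\{\pi_\Omega,1/n\}$, $3\nu\geq\pi_\Class$, and the operator
\[
(A\phi)(h):=\frac1{\nu_h}\sum_x\pi(x,h)h(x)\phi(x)
\]
has norm at most $3/\mc_2(\Class)$ from $\Leb_2(\mu)$ to $\Leb_2(\nu)$.
\end{lemma}
\begin{proof}
The matrices of inner products in \eqref{e:mc2} form a compact convex set. The minimax theorem gives $\pi$ with $\sum\pi(x,h)h(x)(a_x,b_h)\leq1/\mc_2(\Class)$ for all vectors in the unit ball. By Grothendieck's factorization \cite[Proposition~1.2(i)]{Pisier}, this inequality is equivalent to a representation $\pi(x,h)h(x)=\sqrt{\mu^0_x}\,z_{xh}\sqrt{\nu^0_h}$ with probability vectors $\mu^0,\nu^0$ and a matrix $(z_{xh})$ of spectral norm at most $1/\mc_2(\Class)$. Let $\mu$ be the average of $\mu^0$, $\pi_\Omega$ and the uniform distribution, and define $\nu$ in the same way.
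\end{proof}

\subsection{Kernels Induced by Positive Definite Functions}

In the space $\Banach_\Phi^p$ of \cite{FHY}, the $p$th power of the norm of $\sum_kc_k\delta_{x_k}$ is a constant multiple of $\int\hat\Phi(\omega)^{p-1}\abs{\sum_kc_ke^{-ix_k^T\omega}}^p\mathrm d\omega$. So the point evaluations span a subspace of an $\Leb_p$ space. The same holds for the tensor kernels of \cite{XY,SS,SSR}. For these spaces the standard interpolation argument (see \cite[Section~2]{Pisier}) applies.

\begin{proposition}\label{p:Lp}
Let $2\leq p<\infty$. If the span of $\{\delta_x:x\in\Omega\}$ in $\Banach'$ embeds linearly and isometrically into a real or complex $\Leb_p$ space, then $\mc_2(\Class)\leq\left(3\mc(\Class,\Banach)\right)^{p/2}$.
\end{proposition}
\begin{proof}
We normalize $\max_x\norm{\delta_x}=1$, fix $B>\mc(\Class,\Banach)$, and choose separating functions $f_h$ of norm at most $B$. The operator $A$ has norm at most $3$ on $\Leb_\infty$. By the Riesz--Thorin theorem its norm on $\Leb_p$ is at most $3\mc_2(\Class)^{-2/p}$, and by Fubini's theorem the same bound holds for $\Leb_p$-valued functions. Applying it to $\delta:x\mapsto\delta_x$, we get
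\[
1\leq\sum_{x,h}\pi(x,h)h(x)f_h(x)=\sum_h\nu_h\langle f_h,(A\delta)(h)\rangle\leq3B\mc_2(\Class)^{-2/p}.\qedhere
\]
\end{proof}

\subsection{Four-Point Kernels}

For a general kernel no interpolation is available, and we use a random walk instead. Let $(X,H)$ be a random pair in $\Omega\times\Class$ with $H(X)\neq0$. We discard all points and labelings of probability zero and put
\[
\vg_h:=\EE\left[H(X)\delta_X\mid H=h\right]\in\RR^\Omega.
\]
If $\max_x\norm{\delta_x}=1$ and $B=\mc(\Class,\Banach_\Ker)$, then testing against a separating function shows that
\begin{equation}\label{e:g}
1/B\leq\norm{\vg_h}\leq1.
\end{equation}
The \emph{walk} $U_0,U_1,\ldots$ on the disjoint union of $\Omega$ and $\Class$ moves from $x$ according to the law of $H$ given $X=x$, and from $h$ according to the law of $X$ given $H=h$. We start it from the average of the laws of $X$ and $H$, so that it is stationary and reversible. We write $S$ for its transition operator and $U_\infty$ for an independent copy of $U_0$.

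The next lemma makes the walk mix quickly at a small cost. It is in the spirit of the relation between traces and small nonexpanding sets in \cite{ABS}.

\begin{lemma}\label{l:tilt}
For every $0<\eta<1$ the pair $(X,H)$ can be chosen with the following properties.
\begin{enumerate}
\item[(i)] Every positive semidefinite quadratic form $W$ on $\RR^\Omega$ satisfies
\[
\EE W(\vg_H)\leq\rho^2\max_xW(\delta_x),\qquad\text{where }\rho:=3(3n)^{\eta/2}/\mc_2(\Class).
\]
\item[(ii)] Every function $F$ of two states and every $k\geq1$ satisfy
\[
\left(\EE F(U_0,U_{2k})\right)^2\leq2n^{(1-\eta)^k}\,\EE F(U_0,U_\infty)^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\pi,\mu,\nu$ from Lemma~\ref{l:dual} and let $t:=2/(1+\eta)$. We choose $\alpha,\beta\geq0$ which maximize $\sum\pi(x,h)\alpha_x\beta_h$ subject to $\norm\alpha_{\Leb_t(\mu)}=\norm\beta_{\Leb_2(\nu)}=1$. The maximum $\Lambda$ is at least $1$. Let $(X,H)$ have the law $\pi(x,h)\alpha_x\beta_h/\Lambda$. By the case of equality in H\"older's inequality, its marginals are $\mu':=\alpha^t\mu$ and $\nu':=\beta^2\nu$.

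Since $\mu\geq1/(3n)$, we have $\alpha\leq(3n)^{1/t}$, and so $\norm\alpha_{\Leb_2(\mu)}^2\leq(3n)^{(2-t)/t}=(3n)^\eta$. Moreover, $\vg_h=(\Lambda\beta_h)^{-1}A(\alpha\delta)(h)$. The $\Leb_2$ bound for $A$ also holds for functions with values in a Hilbert space. Hence
\[
\EE W(\vg_H)\leq\sum_h\nu_hW\left(A(\alpha\delta)(h)\right)\leq\frac9{\mc_2(\Class)^2}\sum_x\mu_x\alpha_x^2W(\delta_x),
\]
which gives (i).

Comparing $(\alpha,\beta)$ with $(\alpha\abs\phi,\beta\abs\psi)$ shows that $\EE\phi(X)\psi(H)\leq\norm\phi_{\Leb_t(\mu')}\norm\psi_{\Leb_2(\nu')}$. Therefore the restriction $S_\Omega$ of $S^2$ to $\Omega$ is a contraction from $\Leb_t(\mu')$ to $\Leb_2(\mu')$. It is also a contraction on $\Leb_1(\mu')$. By the Riesz--Thorin theorem it is a contraction from $\Leb_{t_0}$ to $\Leb_{t_1}$ whenever $1\leq t_1\leq2$ and $1-1/t_0=(1-\eta)(1-1/t_1)$. So $S_\Omega^k$ is a contraction from $\Leb_{t_*}$ to $\Leb_2$, where $1-1/t_*=(1-\eta)^k/2$. Applying this to the functions $1_{\{x\}}/\mu'_x$, we obtain
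\[
\tr S_\Omega^{2k}=\sum_x\mu'_x\norm{S_\Omega^k\left(1_{\{x\}}/\mu'_x\right)}_{\Leb_2(\mu')}^2\leq\sum_x(\mu'_x)^{1-(1-\eta)^k}\leq n^{(1-\eta)^k}.
\]
The density of $(U_0,U_{2k})$ with respect to the law of $(U_0,U_\infty)$ has squared $\Leb_2$ norm $\tr S^{4k}=2\tr S_\Omega^{2k}$. Now (ii) follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{t:four}
There is an absolute constant $C$ such that every family $\Class$ of labelings of $n\geq16$ points satisfies
\[
\mc_2(\Class)\leq\exp\left(C\sqrt{\log n\,\log\log n\,\log\left(2\mc_4(\Class)\right)}\right).
\]
\end{theorem}
\begin{proof}
Fix a four-point kernel with $\max_x\norm{\delta_x}=1$, and let $B:=\mc(\Class,\Banach_\Ker)$. For the walk of Lemma~\ref{l:tilt} we put
\[
m_k:=\EE\left[P[\vg_{U_0},\vg_{U_{2k}}]\mid U_0\in\Class\right].
\]
Since $P[\cdot,\vg_h]$ is even and convex, Jensen's inequality and \eqref{e:g} give $\EE P[\delta_X,\vg_H]\geq\EE P(\vg_H)\geq B^{-4}$. Given $U_1$, the states $U_0$ and $U_2$ are independent and identically distributed. Lemma~\ref{l:CS}(ii) with $\vb=\delta_{U_1}$, followed by Jensen's inequality, shows that $m_1\geq B^{-8}/3$. Conditioning on $U_{2k}$ and taking $\vb=\vg_{U_{2k}}$ shows in the same way that $m_{2k}\geq m_k^2/3$. Thus
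\[
m_k\geq3\,(9B^8)^{-k}\qquad\text{whenever $k$ is a power of $2$}.
\]

Let $H'$ be an independent copy of $H$. Lemma~\ref{l:tilt}(i) with $W(\vc):=\EE P[\vc,\vg_{H'}]$ gives $\EE P[\vg_H,\vg_{H'}]\leq\rho^2$. We apply Lemma~\ref{l:tilt}(ii) to $F(h,h'):=P[\vg_h,\vg_{h'}]\in[0,1]$, extended by zero outside $\Class\times\Class$, and obtain $m_k^2\leq2n^{(1-\eta)^k}\rho^2$. For a power of two $k\geq2$ we choose $\eta:=(\log k)/k$, so that $(1-\eta)^k\leq1/k$. The two bounds for $m_k$ then give
\[
\mc_2(\Class)\leq\sqrt2\,(3n)^{(1+\log k)/(2k)}\,(9B^8)^k.
\]
Taking the infimum over the kernels, we may put $B=\mc_4(\Class)\leq\sqrt n$. Then $k_0:=\left(\log n\log\log n/\log(2B)\right)^{1/2}$ is at least $1$, and the power of two $k\in(k_0,2k_0]$ gives the theorem.
\end{proof}

\subsection{Kernels of Arbitrary Order}

For $p>4$ we replace Lemma~\ref{l:CS}(ii) by a study of the lowest moment which does not nearly vanish. Lowest nonvanishing degrees play a similar role in Deville's work on very smooth Banach spaces \cite{Deville}.

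For a tensor $\tau\in\Space^{\otimes a}$, let $\norm\tau$ be the maximum of $F(\tau)$ over all symmetric $a$-linear forms $F$ of norm at most $1$. This seminorm satisfies $\norm{\tau\otimes\tau'}\leq\norm\tau\norm{\tau'}$, and it vanishes on the difference of two tensors which differ by a permutation of the factors. A random vector $Y$ is called symmetric if $Y$ and $-Y$ have the same law.

\begin{lemma}\label{l:sums}
Let $2\leq q\leq p$ be even. Let $Y$ be a finitely valued symmetric random vector with $\EE\norm Y^p\leq C_0$ and $\norm{\EE Y^{\otimes a}}\leq N^{-p}$ for $2\leq a<q$. Put $Z:=N^{-1/q}(Y_1+\cdots+Y_N)$, where the $Y_i$ are independent copies of $Y$. Then, with $C=C(p,C_0)$,
\begin{enumerate}
\item[(i)] $\norm{\EE Z^{\otimes a}-\kappa_a\left(\EE Y^{\otimes q}\right)^{\otimes a/q}}\leq CN^{-1/q}$ for $2\leq a\leq p$, where $\kappa_a$ is the number of partitions of $\{1,\ldots,a\}$ into blocks of size $q$, and the second term is absent if $q\nmid a$;
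\item[(ii)] if $\norm\cdot^p$ is a form, then $\EE\norm Z^p\leq C$, and $\EE\abs{F(Y^{\otimes b})}\leq CN^{-1/q}$ for $2\leq b<q$ and every symmetric $b$-linear form $F$ of norm at most $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We expand $\EE Z^{\otimes a}$ over the partitions of $\{1,\ldots,a\}$. A partition into $m$ blocks contributes $N^{-a/q}N(N-1)\cdots(N-m+1)$ times a tensor product of moments of $Y$, and the odd moments vanish. If some block has size less than $q$, the contribution has norm at most $CN^{p/2}N^{-p}$. If all blocks have size at least $q$ and one is larger, then $m\leq(a-1)/q$ and the norm is at most $CN^{-1/q}$. If all blocks have size $q$, the coefficient is $1+O(1/N)$. This proves (i).

The bound for $\EE\norm Z^p=T(\EE Z^{\otimes p})$ follows from (i) and \eqref{e:polar}. Let $s_i\in\{\pm1\}$ be the sign of $F(Y_i^{\otimes b})$, and let $\epsilon_i^1,\ldots,\epsilon_i^{b-1}$ be independent random signs. Then
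\[
\sum_i\abs{F(Y_i^{\otimes b})}=\EE_\epsilon F\Big(\sum_i\epsilon_i^1Y_i,\ \ldots,\ \sum_i\epsilon_i^{b-1}Y_i,\ \sum_is_i\epsilon_i^1\cdots\epsilon_i^{b-1}Y_i\Big)\leq\EE_\epsilon\Big\|\sum_i\epsilon_i^1Y_i\Big\|^b
\]
by H\"older's inequality. Hence $N\,\EE\abs{F(Y^{\otimes b})}\leq N^{b/q}\,\EE\norm Z^b$, which completes (ii).
\end{proof}

\begin{theorem}\label{t:general}
For every even $p$ and every $0<\epsilon<1$ there is a constant $C$ such that every family $\Class$ of labelings of $n$ points satisfies $\mc_2(\Class)\leq Cn^\epsilon\mc_p(\Class)^C$.
\end{theorem}
\begin{proof}
Assume the contrary. Then for $l=1,2,\ldots$ there are a family on $n_l$ points and a $p$-point kernel with $\max_x\norm{\delta_x}=1$ whose complexity $B_l$ satisfies $l\,n_l^\epsilon B_l^l<\mc_2\leq\sqrt{n_l}$. So $n_l\to\infty$ and $B_l=n_l^{o(1)}$. We suppress the index $l$, and all constants below are independent of it. We call a sequence of numbers \emph{negligible} if it is $O(n^{-c})$ for some $c>0$. We use the walk of Lemma~\ref{l:tilt} with $\eta=\epsilon$, so that $\rho$ is negligible. A tensor-valued function $\sigma$ on the states is called negligible if $\EE\norm{\sigma(U_0)}$ is negligible. This property is preserved by $S$ and by the averaging operator $S^\infty\sigma:=\EE\sigma(U_0)$.

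A \emph{field} assigns to each state $u$ a finitely valued symmetric random vector $Y(u)$ in $\Banach_\Ker'$, independent of the walk, such that $\EE\norm{Y(u)}^p$ is bounded uniformly in $u$ and $l$. Its moments $\tau_a(u):=\EE Y(u)^{\otimes a}$, $a\leq p$, are uniformly bounded. The field is \emph{nontrivial} if $\EE\norm{Y(U_0)}^p=T(S^\infty\tau_p)$ is not negligible. In this case, for $1\leq k\leq\infty$, we define
\[
\ord_k(Y):=\min\left\{a\geq2:\ S^k\tau_a\text{ is not negligible}\right\}.
\]
These numbers are even, and $\ord_1(Y)\leq\ord_2(Y)\leq\cdots\leq\ord_\infty(Y)\leq p$.

\emph{Step 1: normalized sums.} Fix a nontrivial field $Y$ and $k\leq\infty$, and let $q:=\ord_k(Y)$. Given $U_k=u$, the vector $Y(U_0)$ has the moments $S^k\tau_a(u)$. Put $N:=\lceil n^\theta\rceil$. If $\theta>0$ is small enough, Markov's inequality shows that this conditional law satisfies the hypotheses of Lemma~\ref{l:sums} for all $u$ outside a set of negligible probability. Let $Z(u)$ be the normalized sum of that lemma, and let $Z(u):=0$ on the exceptional set. Then $Z$ is a field, and its moments $\tau_a'$ have the property that
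\begin{equation}\label{e:A}
\tau_a'-\kappa_a(S^k\tau_q)^{\otimes a/q}\quad\text{is negligible for }2\leq a\leq p.
\end{equation}
Moreover, there are $c,C>0$ such that
\begin{equation}\label{e:B}
\EE\abs{F_{U_k}\left(Y(U_0)^{\otimes b}\right)}\leq Cn^{-c}
\end{equation}
for $2\leq b<q$ and all families $(F_u)$ of symmetric $b$-linear forms of norm at most $1$.

\emph{Step 2: $\ord_k(Y)=\ord_\infty(Y)$ for all large $k$.} Otherwise there is $b<\ord_\infty(Y)$ such that $S^{2k}\tau_b$ is not negligible for any finite $k$. We choose forms $F_u$ which attain the norms of $S^{2k}\tau_b(u)$. Lemma~\ref{l:tilt}(ii), the boundedness of $\tau_b$, and the case $k=\infty$ of \eqref{e:B} give
\[
\left(\EE\norm{S^{2k}\tau_b(U_0)}\right)^2=\left(\EE F_{U_{2k}}(\tau_b(U_0))\right)^2\leq Cn^{(1-\epsilon)^k}n^{-c},
\]
with $c$ independent of $k$. This is negligible for large $k$, a contradiction.

\emph{Step 3: $\ord_1(Y)=\ord_\infty(Y)$ for every nontrivial field.} Otherwise we choose a counterexample for which $q:=\ord_1(Y)$ is as large as possible. By Step~2 there is a last finite $k$ with $\ord_k(Y)=q$. Then $\sigma:=S^k\tau_q$ is not negligible, whereas $S\sigma$ is. Let $Z$ be the field of Step~1 for this $k$. By \eqref{e:A}, $\tau_q'$ is not negligible, so $Z$ is nontrivial. Also by \eqref{e:A}, $S\tau_a'$ is negligible for $a\leq q$, so $\ord_1(Z)>q$. Using \eqref{e:A} once more, we see that $\ord_\infty(Z)=mq$ for an integer $m\geq2$, and that $S^\infty(\sigma^{\otimes m})$ is not negligible. Reversibility gives
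\[
S^\infty\left(\sigma\otimes\sigma^{\otimes(m-1)}\right)=S^\infty\left(S^{k-1}\tau_q\otimes S(\sigma^{\otimes(m-1)})\right).
\]
Since $S^{k-1}\tau_q$ is bounded, $S(\sigma^{\otimes(m-1)})$ is not negligible. Therefore
\[
q<\ord_1(Z)\leq(m-1)q<\ord_\infty(Z),
\]
which contradicts the maximality of $q$.

\emph{Step 4: the field of means.} Let $Y(h):=\pm\vg_h$ with a random sign, and $Y(x):=0$. This field is nontrivial by \eqref{e:g}, because $B=n^{o(1)}$. Put $q:=\ord_1(Y)=\ord_\infty(Y)$, and let $F$ attain the norm of $S^\infty\tau_q$. Then
\[
2\norm{S^\infty\tau_q}=\EE F(\vg_H^{\otimes q})=\EE\left[H(X)\,F\left(\delta_X\otimes\vg_H^{\otimes(q-1)}\right)\right].
\]
If $q\geq4$, the right side is negligible by \eqref{e:B} with $k=1$, $b=q-1$ and $F_x=F(\delta_x\otimes\cdot)$. This is impossible, so $q=2$.

Finally, let $G$ be a centered Gaussian vector with $\EE G^{\otimes2}=\EE\vg_H^{\otimes2}$. Wick's formula and \eqref{e:polar} give $\EE\norm G^p\leq C$. The quadratic form $W(\vc):=\EE T(G,\ldots,G,\vc,\vc)$ is positive semidefinite by convexity, and $W(\delta_x)\leq C$. Gaussian integration by parts and Lemma~\ref{l:tilt}(i) show that
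\[
\EE\norm G^p=(p-1)\,\EE W(\vg_H)\leq C\rho^2.
\]
Hence $2\norm{S^\infty\tau_2}\leq\EE\norm G^2$ is negligible. This contradicts $q=2$.
\end{proof}

\section{Constructing Four-Point Kernels by Graphs of Large Girth}\label{s:construction}

Let $d\geq2$ and $r\geq3$ be integers. Let $\Graph$ be a finite bipartite graph with sides $\Omega$ and $J$, maximum degree at most $d$, and girth greater than $12r$. We write $V:=\Omega\cup J$, and $\Gamma(j)$ for the set of neighbors of $j\in J$. Our labelings are
\[
h_j:=2\cdot1_{\Gamma(j)}-1,\qquad j\in J.
\]
Two vertices are joined by at most one nonbacktracking walk of length at most $6r$, and such a walk is a shortest path. If $1\leq\dist(u,v)\leq6r$, we denote the neighbor of $u$ on this path by $\nxt(u,v)$. We also put $\nxt(u,u):=u$, and
\[
M(u,v):=\begin{cases}2^{-\dist(u,v)},&\dist(u,v)\leq r,\\0,&\text{otherwise}.\end{cases}
\]

Fix $0<\varepsilon\leq1$. For vertices $u,v$ with $\dist(u,v)\leq r$ we define a quadratic form $\psi_u^v$ on $\RR^\Omega$ by
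\begin{equation}\label{e:psi}
\psi_x^v(\vc):=c_x^2\quad(x\in\Omega),\qquad
\psi_j^v(\vc):=\varepsilon^2\sum_{\substack{x,x'\in\Gamma(j)\setminus\{\nxt(j,v)\}\\x\neq x'}}c_xc_{x'}\quad(j\in J),
\end{equation}
where the sum is over ordered pairs. On a tree and without the restriction on distances, $\sum_u\psi_u^v$ is a squared Hilbert norm which depends on the root $v$. In a form of degree four we can let two vertices serve as roots for each other. We put
\begin{equation}\label{e:P}
Q:=\sum_{u,v\in V}M(u,v)\,\psi_u^v\,\psi_v^u,\qquad
P(\vc):=\frac13\bigg(Q(\vc)+\norm{\vc}_2^4+\Big(\sum_{x\in\Omega}c_x\Big)^4\bigg),
\end{equation}
and $\Ker_\Graph(x_1,\ldots,x_4):=T(\delta_{x_1},\ldots,\delta_{x_4})$, where $T$ is the symmetric $4$-linear form of $P$.

We need two lemmas to prove that $P$ is convex. The first says that $M$ is almost positive definite. On a tree the kernel $2^{-\dist}$ is positive definite \cite{Haagerup}, and transferring such facts to small subsets of graphs of large girth is an idea used in \cite{CMM}. We combine it with the Ihara recursion and with Maurey's sampling argument.

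\begin{lemma}\label{l:M}
Every $z\in\RR^V$ satisfies $\sum_{u,v}M(u,v)z_uz_v\geq-8\cdot2^{-r/2}\norm z_1^2$.
\end{lemma}
\begin{proof}
Let $N:=2^r$ and fix $v_1,\ldots,v_N\in V$. Consider the subgraph formed by these vertices and all paths of length at most $r$ between them. It has at most $rN^2\leq2^{3r}$ vertices. Let $\mathsf A_k$ be the matrix which counts its nonbacktracking walks of length $k$, and let $\mathsf D$ be its degree matrix. Such a walk is determined by its endpoints and its positions at the positive multiples of $6r$. So the entries of $\mathsf A_k$ are at most $(2^{3r})^{k/(6r)}=2^{k/2}$, and $\mathsf M_t:=\sum_{k\geq0}t^k\mathsf A_k$ converges uniformly for $0\leq t\leq1/2$. The recursions $\mathsf A_2=\mathsf A_1^2-\mathsf D$ and $\mathsf A_{k+1}=\mathsf A_1\mathsf A_k-(\mathsf D-\mathsf I)\mathsf A_{k-1}$, $k\geq2$, give
\[
\left(\mathsf I-t\mathsf A_1+t^2(\mathsf D-\mathsf I)\right)\mathsf M_t=(1-t^2)\mathsf I.
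\]
Thus $\mathsf M_t$ is a continuous path of invertible symmetric matrices starting at $\mathsf I$, and $\mathsf M_{1/2}$ is positive definite. On $\{v_1,\ldots,v_N\}$ its entries differ from those of $M$ by at most $\sum_{k>r}2^{-k/2}\leq3\cdot2^{-r/2}$. Therefore, for any signs $s_i$,
\[
\sum_{i,i'=1}^Ns_is_{i'}M(v_i,v_{i'})\geq-3N^22^{-r/2}.
\]
Now suppose that $\norm z_1=1$. We draw the $v_i$ independently from $\abs z$ and let $s_i$ be the sign of $z_{v_i}$. The expectation of the left side is $N+N(N-1)\sum M(u,v)z_uz_v$, and the lemma follows.
\end{proof}

The second lemma says that the part of $\Graph$ which is close to a given distribution is sparse. Let $w$ be a probability measure on $V$. We call a directed edge $(u,u')$ \emph{heavy} if
\[
w\left\{v:\ 1\leq\dist(u,v)\leq2r,\ \nxt(u,v)=u'\right\}\geq2^{-r},
\]
and we call an edge \emph{active} if it is heavy in at least one direction. Every vertex within distance $2r-1$ of $u$ is counted by $(u,u')$ or by $(u',u)$. Hence
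\begin{equation}\label{e:inactive}
w\left\{v:\dist(u,v)\leq2r-1\right\}\leq2^{1-r}\qquad\text{if $u$ is an endpoint of an inactive edge}.
\end{equation}

\begin{lemma}\label{l:orient}
The active edges can be oriented so that every vertex has outdegree at most $3$.
\end{lemma}
\begin{proof}
At most $2^r$ heavy edges leave any vertex, because their defining sets are disjoint. Call $u$ a branch vertex if at least two heavy edges leave it. In this case $u$ is an interior vertex of the path of length at most $4r$ from $v$ to $v'$ for a set of pairs $(v,v')$ of $w\otimes w$ measure at least $2^{-2r}$. So there are at most $4r2^{2r}$ branch vertices. The heavy edges leaving them form a graph with at most $8r2^{3r}\leq2^{6r}$ vertices.

A graph with minimum degree at least $3$ and girth greater than $12r$ has more than $2^{6r}$ vertices. So we can exhaust the graph above by repeatedly removing a vertex of degree at most $2$, and we orient the remaining edges at that vertex away from it. Every other active edge is the only heavy edge leaving one of its endpoints, and we orient it away from such an endpoint.
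\end{proof}

\begin{theorem}\label{t:construction}
There are absolute constants $\varepsilon\in(0,1]$, $r_0\geq3$ and $B_0$ with the following property. If $r\geq8\log_2d+r_0$, then $\Ker_\Graph$ is a four-point kernel with $\Ker_\Graph(x,x,x,x)=1$ for all $x\in\Omega$, and
\[
\norm{h_j}_{\Banach_{\Ker_\Graph}}\leq B_0\qquad\text{for all }j\in J.
\]
\end{theorem}
\begin{proof}
Since $\psi_j^v(\delta_x)=0$, we have $Q(\delta_x)=1$ and $P(\delta_x)=1$. To prove convexity, we fix $\vb,\vc\in\RR^\Omega$ with $\norm{\vb}_2=\norm{\vc}_2=1$ and bound $Q[\vb,\vc]$ from below. We apply Lemma~\ref{l:orient} to the probability measure $w_x:=(b_x^2+c_x^2)/2$ on $\Omega$. For $j\in J$, let $I(j)$ be the set of points whose active edge is oriented into $j$, and $O(j)$ the set of points to which an active edge is oriented from $j$. Then $\abs{O(j)}\leq3$, and each point lies in at most three sets $I(j)$. All constants $C$ below are absolute and independent of $\varepsilon$.

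\emph{Step 1: removing the inactive edges.} Define $\tilde\psi_u^v$ and $\tilde Q$ by \eqref{e:psi} and \eqref{e:P} with $\Gamma(j)$ replaced by $I(j)\cup O(j)$, leaving $M$ and $\nxt$ unchanged. The form $Q-\tilde Q$ is a sum of monomials indexed by ordered quadruples $(x_1,x_2,x_3,x_4)$. Each coefficient lies in $[0,1]$, because $(x_1,x_2)$ determines $u$ and $(x_3,x_4)$ determines $v$. If the coefficient is nonzero, then $\dist(x_1,x_2)\leq2$, $\dist(x_3,x_4)\leq2$, all mutual distances are at most $r+2\leq2r-1$, and one of the four points is an endpoint of an inactive edge. Since $\abs{b_x},\abs{c_x}\leq\sqrt{2w_x}$, the quadruple contributes at most
\[
4\sqrt{w_{x_1}w_{x_2}w_{x_3}w_{x_4}}\leq(w_{x_1}+w_{x_2})(w_{x_3}+w_{x_4})
\]
to $\abs{(Q-\tilde Q)[\vb,\vc]}$. There are at most $d^2$ points within distance $2$ of any point. If $x_1$ or $x_2$ is the endpoint in question, then by \eqref{e:inactive} the sum of the second factor over $(x_3,x_4)$ is at most $4d^22^{-r}$. The sum of the first factor over $(x_1,x_2)$ is at most $2d^2$. The other case is symmetric, so
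\begin{equation}\label{e:step1}
\abs{(Q-\tilde Q)[\vb,\vc]}\leq16\,d^42^{-r}.
\end{equation}

\emph{Step 2: a model form.} We introduce linear forms $\xi_u$ on $\RR^\Omega$. For $x\in\Omega$ let $\xi_x$ be the coordinate at $x$, and for $j\in J$ let $\xi_j:=\varepsilon\sum_{x\in I(j)}\xi_x$. Then $\sum_{u\in V}\xi_u^2\leq(1+3d)\norm\cdot_2^2\leq4d\norm\cdot_2^2$. Put
\[
Q_0:=\sum_{u,v}M(u,v)\,\xi_u^2\,\xi_v^2,\qquad\Sigma:=\sum_{u,v}M(u,v)\,\xi_u(\vb)^2\,\xi_v(\vc)^2.
\]
By \eqref{e:product}, $Q_0[\vb,\vc]=\frac13\Sigma+\frac23\sum M(u,v)z_uz_v$ with $z_u:=\xi_u(\vb)\xi_u(\vc)$. Since $\norm z_1\leq4d$, Lemma~\ref{l:M} gives
\begin{equation}\label{e:step2}
Q_0[\vb,\vc]\geq\tfrac13\Sigma-Cd^22^{-r/2}.
\end{equation}

\emph{Step 3: comparing single terms.} For $\dist(u,v)\leq r$ we define
\[
E(u,v):=\begin{cases}\{u\},&u\in\Omega,\\ \{u\}\cup I(u)\cup\left(O(u)\setminus\{\nxt(u,v)\}\right),&u\in J,\end{cases}
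\qquad\chi_u^v:=\sum_{a\in E(u,v)}\xi_a^2.
\]
For $j\in J$ we can write $\tilde\psi_j^v=(\xi_j+\varepsilon\zeta)^2-\varepsilon^2\sum_x\xi_x^2$. Here the sum runs over $(I(j)\cup O(j))\setminus\{\nxt(j,v)\}$, and $\zeta$ is the sum of the $\xi_x$ with $x\in O(j)\setminus\{\nxt(j,v)\}$, minus $\xi_{\nxt(j,v)}$ if $\nxt(j,v)\in I(j)$. The form $\zeta$ has at most four terms, all indexed by $E(j,v)$, so $\zeta^2\leq4\chi_j^v$. It follows that
\begin{equation}\label{e:local}
\abs{\tilde\psi_u^v-\xi_u^2}\leq9\varepsilon\chi_u^v,
\end{equation}
even if the $\xi_a$ are regarded as independent variables. For $u\in\Omega$ this is trivial.

Let $\Pi(u,v):=E(u,v)\times E(v,u)$, except that for $u=v=j\in J$ we delete the pairs $(x,x)$ with $x\in O(j)$. We claim that
\begin{equation}\label{e:term}
\abs{\left(\tilde\psi_u^v\tilde\psi_v^u-\xi_u^2\xi_v^2\right)[\vb,\vc]}\leq C\varepsilon\sum_{(a,a')\in\Pi(u,v)}\left(\xi_a(\vb)^2\xi_{a'}(\vc)^2+\xi_a(\vc)^2\xi_{a'}(\vb)^2\right).
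\end{equation}
Unless $u=v\in J$, this follows from \eqref{e:product-bound} and \eqref{e:local} by writing the form as $(\tilde\psi_u^v-\xi_u^2)\tilde\psi_v^u+\xi_u^2(\tilde\psi_v^u-\xi_v^2)$.

For $u=v=j$, we regard $F:=(\tilde\psi_j^j)^2-\xi_j^4$ as a form in the independent variables $\xi_a$, $a\in E(j,j)$. By \eqref{e:local} and \eqref{e:polar}, its $4$-linear form $T_F$ has norm at most $C\varepsilon$ with respect to the Euclidean norm. We split the variables into one block $\{j\}\cup I(j)$, numbered $0$, and at most three singleton blocks $\{x\}$, $x\in O(j)$, with positive numbers. Let $b_k$ and $c_k$ be the parts of $(\xi_a(\vb))_a$ and $(\xi_a(\vc))_a$ in block $k$. The left side of \eqref{e:term} is bounded by a sum of at most $4^4$ terms $\abs{T_F(b_{k_1},b_{k_2},c_{k_3},c_{k_4})}$. The square of each singleton variable cancels in $\tilde\psi_j^j$, so $F$ has degree at most $2$ in that variable. Hence a term vanishes if three of its indices are equal and positive. In every other term we can arrange, by interchanging $k_3$ and $k_4$ if necessary, that neither $(k_1,k_3)$ nor $(k_2,k_4)$ has the form $(k,k)$ with $k>0$. The term is at most
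\[
C\varepsilon\left(\norm{b_{k_1}}_2^2\norm{c_{k_3}}_2^2+\norm{b_{k_2}}_2^2\norm{c_{k_4}}_2^2\right),
\]
which involves only pairs from $\Pi(j,j)$. This proves \eqref{e:term}.

\emph{Step 4: summing the errors.} We show that a given pair $(a,a')$ belongs to at most $41$ sets $\Pi(u,v)$. If $a\in E(u,v)$, then one of two cases occurs. Either $u=a$ or $a\in I(u)$, which leaves at most four choices for $u$. Or else $a\in O(u)\setminus\{\nxt(u,v)\}$, and then $u=\nxt(a,v)$ is determined by $a$ and $v$. The same alternative holds for $a'$ and $v$. If the first case occurs for $a$ or for $a'$, there are at most $2\cdot4\cdot5=40$ pairs $(u,v)$. If the second case occurs for both, then the walk from $a$ to $u$, along the shortest path to $v$, and on to $a'$ is nonbacktracking. For $u=v$ this is true because of the deleted pairs. The walk has length at most $r+2$, so it is determined by $(a,a')$, and it determines $(u,v)$.

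For $(a,a')\in\Pi(u,v)$ we have $\dist(a,a')\leq\dist(u,v)+2$, and so $M(u,v)\leq4M(a,a')+2^{1-r}$. Multiplying \eqref{e:term} by $M(u,v)$ and summing, we get
\begin{equation}\label{e:step4}
\abs{(\tilde Q-Q_0)[\vb,\vc]}\leq C\varepsilon\left(\Sigma+d^22^{-r}\right).
\end{equation}

\emph{Step 5: conclusion.} We fix $\varepsilon$ so that $C\varepsilon\leq1/6$ in \eqref{e:step4}. Since $d^42^{-r/2}\leq2^{-r_0/2}$, the estimates \eqref{e:step1}, \eqref{e:step2} and \eqref{e:step4} give $Q[\vb,\vc]\geq(\Sigma-1)/6$ when $r_0$ is large enough. By \eqref{e:product}, the form $\norm\cdot_2^4$ contributes at least $1/3$. Therefore
\begin{equation}\label{e:final}
18\,P[\vb,\vc]\geq1+\Sigma+6\Big(\sum_xb_x\Big)^2\Big(\sum_xc_x\Big)^2>0.
\end{equation}
As $\vb$ and $\vc$ were arbitrary unit vectors, $\Ker_\Graph$ is a four-point kernel.

Now take $\vb=\vc$ and fix $j\in J$. Since $\Sigma\geq\xi_j(\vc)^4$, the estimate \eqref{e:final} bounds each of $1$, $\abs{\xi_j(\vc)}$ and $\abs{\sum_xc_x}$ by $CP(\vc)^{1/4}$. If all edges at $j$ are active, then $\abs{\sum_{x\in\Gamma(j)}c_x}\leq\abs{\xi_j(\vc)}/\varepsilon+\sqrt3$. Otherwise \eqref{e:inactive} gives $\abs{\sum_{x\in\Gamma(j)}c_x}\leq(d\,2^{1-r})^{1/2}\leq1$. In both cases $\abs{\sum_xc_xh_j(x)}\leq B_0P(\vc)^{1/4}$ with an absolute constant $B_0$.
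\end{proof}

\section{Examples for Ramanujan Graphs}\label{s:Ramanujan}

Let $\ell<m$ be primes congruent to $1$ modulo $4$, and put $d:=\ell+1$. We use the Cayley graph $X^{\ell,m}$ of Lubotzky, Phillips and Sarnak \cite{LPS} if it is bipartite, and its bipartite double cover otherwise. According to \cite{LPS}, the resulting $d$-regular bipartite graph has the following properties.
\begin{enumerate}
\item[(a)] Each side has $n_0=m(m^2-1)/2$ vertices, and the girth is at least $2\log_\ell m$.
\item[(b)] The second singular value of the biadjacency matrix is at most $2\sqrt\ell$.
\item[(c)] The vertices of a side are invertible quaternions modulo $m$, taken up to scalars. Two of them, $x$ and $x'$, are joined by a nonbacktracking walk of even length $k$ if and only if $x^{-1}x'$ is represented by an integral quaternion $(a_0,a_1,a_2,a_3)$, not divisible by $\ell$, with $\sum a_i^2=\ell^k$, $a_0$ odd, and $a_1,a_2,a_3$ even.
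\end{enumerate}

\begin{theorem}\label{t:separation}
There are absolute constants $c>0$ and $B_0$ such that, for every sufficiently large $D$, there are a family $\Class$ of functions $h:\{0,1\}^D\to\{\pm1\}$ and a four-point kernel $\Ker$ on $\{0,1\}^D$ with the following properties.
\begin{enumerate}
\item[(i)] $\Ker(x,x,x,x)=1$ for all $x$, and $\norm h_{\Banach_\Ker}\leq B_0$ for all $h\in\Class$. In particular, $\mc_4(\Class)\leq B_0$.
\item[(ii)] For every RKHS $\Hilbert$ on $\{0,1\}^D$ whose kernel satisfies $K(x,x)\leq1$, there are $h\in\Class$ and a distribution of $x$ such that
\[
\EE\,h(x)f(x)\leq2^{-c\sqrt D}\norm f_\Hilbert\qquad\text{for all }f\in\Hilbert.
\]
In particular, $\mc_2(\Class)\geq2^{c\sqrt D}$.
\item[(iii)] The kernel $\Ker$ is specified by two primes of at most $D$ bits, and given these it can be evaluated in time polynomial in $D$.
\end{enumerate}
\end{theorem}
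\begin{proof}
For large $t$ there is a prime congruent to $1$ modulo $4$ in $(t,2t]$. We choose $\ell$ in this way with $t=2^{c_1\sqrt D}$, put $r:=\lceil8\log_2d+r_0\rceil$, and choose $m$ with $t=\ell^{6r}$. By (a), the girth is greater than $12r$. Since $\log m\leq C(\log\ell)^2$, we can fix $c_1>0$ so small that four residues modulo $m$ fit into $D$ bits. Then one side $\Omega_0$ of the graph is a subset of $\Omega:=\{0,1\}^D$, where we normalize the first nonzero coordinate of each quaternion to be $1$. We add the remaining strings as isolated points and call the other side $J$. Theorem~\ref{t:construction}, in which we may take $\varepsilon$ rational and $r_0$ an integer, gives (i) for $\Class:=\{h_j:j\in J\}$.

For (ii), we associate with $j$ the average of the uniform distributions on $\Gamma(j)$ and on $\Omega_0\setminus\Gamma(j)$. For this distribution,
\begin{equation}\label{e:rows}
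\vg_j:=\EE\,h_j(x)\delta_x=\frac1{2(1-d/n_0)}\Big(\frac1d\,1_{\Gamma(j)}-\frac1{n_0}\,1_{\Omega_0}\Big).
\end{equation}
By (b) and $d\leq n_0/2$, the $n_0\times n_0$ matrix with rows $\vg_j$ has spectral norm at most $2/\sqrt d$. Hence $\sum_j\norm{\vg_j}_{\Hilbert'}^2\leq(4/d)\sum_{x\in\Omega_0}K(x,x)\leq4n_0/d$. So $\norm{\vg_j}_{\Hilbert'}\leq2/\sqrt d$ for some $j$, which gives (ii) with $c=c_1/4$.

For (iii), only the form $Q$ in \eqref{e:P} needs attention. Its contribution to $\Ker(x_1,\ldots,x_4)$ vanishes unless all mutual distances are at most $r+2$. In that case the four points span a subtree of $\Graph$, which can be reconstructed from the six distances, and the contribution is read off from \eqref{e:psi} for the three pairings of the points. Membership in $\Omega_0$ is decided by the quadratic character of the norm of the quaternion. It remains to decide whether two points of $\Omega_0$ have distance $k\leq r+2$. If so, the quaternion in (c) has $a_0\neq0$ and $\abs{a_i}\leq\ell^{k/2}<\sqrt{m/2}$. The fractions $a_i/a_0$ are then uniquely determined by their residues modulo $m$, and the extended Euclidean algorithm finds them in polynomial time \cite[Section~5.10]{GG}. They determine the quaternion up to sign, because its coordinates have no common factor. We compute this candidate and check the conditions in (c).
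\end{proof}

Finally we compare the two kinds of SVMs. Let $x_1,\ldots,x_N$ be drawn independently from a distribution on $\{0,1\}^D$, let $h\in\Class$ and $\lambda>0$, and consider
\begin{equation}\label{e:svm}
\min_f\ \sum_{k=1}^N\left(1-h(x_k)f(x_k)\right)_++\lambda\norm f^2.
\end{equation}
The \emph{hinge risk} of $f$ is $\EE(1-h(x)f(x))_+$. It is an upper bound for the probability of misclassification.

\begin{corollary}\label{c:risk}
Let $\Class$ and $\Ker$ be as in Theorem~\ref{t:separation}. For every $h\in\Class$ and every distribution, the solution of \eqref{e:svm} in $\Banach_\Ker$ has the form \eqref{e:intro}, and its expected hinge risk is at most
\[
\frac{\lambda B_0^2}N+\frac{3B_0}{\sqrt N}.
\]
For every RKHS with $K(x,x)\leq1$, there are $h\in\Class$ and a distribution for which the solution of \eqref{e:svm} always has hinge risk at least $1-2^{-c\sqrt D}\sqrt{N/\lambda}$.
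\end{corollary}
\begin{proof}
The form of the solution $s\in\Banach_\Ker$ is given by \eqref{e:representer}. Comparison with $f=h$ shows that $\norm s\leq B_0$ and that the mean training loss is at most $\lambda B_0^2/N$. The hinge loss is $1$-Lipschitz. By the symmetrization and contraction inequalities (see \cite[Chapter~26]{SSBD}), the expected excess of the risk over the mean training loss is therefore at most $(2B_0/N)\,\EE\norm{\sum_k\epsilon_k\delta_{x_k}}$, where the $\epsilon_k$ are random signs. By Lemma~\ref{l:CS}(i), $\EE P(\sum_k\epsilon_k\delta_{x_k})\leq3N^2$, and $2\cdot3^{1/4}<3$.

In an RKHS, comparison with $f=0$ gives $\norm s_\Hilbert^2\leq N/\lambda$. The hinge risk is at least $1-\EE\,h(x)s(x)$, and we apply Theorem~\ref{t:separation}(ii).
\end{proof}

\begin{remark}
By Proposition~\ref{p:Lp}, every space with an $\Leb_p$ feature map, $2\leq p<\infty$, has complexity at least $\frac13\,2^{2c\sqrt D/p}$ on the family $\Class$. This includes all the spaces $\Banach_\Phi^p$ with $p\geq2$. So, in contrast with two-point kernels, four-point kernels need not have a feature expansion $\int\phi_{x_1}\phi_{x_2}\phi_{x_3}\phi_{x_4}$, even if we allow the norm to be changed by a bounded factor.
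\end{remark}

\begin{remark}
The matrix with rows \eqref{e:rows} is a contraction on $\ell_1$ and $\ell_\infty$, and its norm on $\ell_2$ tends to zero as $D\to\infty$. However, it maps the unit vectors $(\delta_x)$ of $\Banach_\Ker'$ to vectors $(\vg_j)$ of norm at least $1/B_0$. So the $\ell_4$ sum of the spaces $\Banach_\Ker'$ is not uniformly curved in the sense of \cite{Pisier}, although the fourth power of its norm is a polynomial.
\end{remark}

\end{document}
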